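# Tight Iteration Bounds and Activation Policies for the Projection-free Line Search in Parallel Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel quadratic programming (PQP) solves the dual quadratic program of linear model predictive control by a multiplicative update, interleaved with a projection-free line search. Its authors left open how many iterations it needs and when the line search should be activated.

For convex non-negative quadratic programs with a nonempty bounded solution set, we prove that activation with a fixed period reaches cost error $\varepsilon$ in $O(1/\varepsilon)$ iterations, with explicit constants. The same order suffices for the primal-dual termination test, and a sharper cost bound holds under quadratic growth. In the worst case, no activation policy improves these bounds by more than a constant factor. This remains true if the line search is replaced by any step that does not decrease a variable.

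The answer changes when all constraints are equalities. Let $Q>0$ be the Hessian of the dual in the equality multipliers, with condition number $\kappa$. Every periodic policy needs order $\kappa$ iterations in the worst case. A threshold policy needs $\sqrt\kappa\log(1/\varepsilon)$ iterations for relative error $\varepsilon$, up to polylogarithmic factors and the ratio $\|Q\|_\infty/\|Q\|$, and the exponent $1/2$ is optimal. This result assumes known extreme eigenvalues, an initial gradient with non-negligible components along their eigenvectors, a prescribed damping matrix, and a large, nearly uniform starting point.

**Index Terms:** model predictive control, quadratic programming, multiplicative updates, line search, complexity lower bounds.

## I. Introduction

An embedded model predictive control (MPC) law must solve a quadratic program (QP) within each sampling period. It is therefore valuable to bound the number of solver iterations in advance. For fast gradient methods such bounds are available [5], [6].

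Di Cairano, Brand and Bortoff [1], see also [4], proposed a solver with very simple code. It applies to the dual QP the multiplicative PQP update of [2], which is related to that of [3]. Since this update moves small variables slowly, they add an exact line search along the negative part of the gradient. That direction is non-negative, so no projection is needed. An *activation policy* decides which of the two steps is taken at each iteration. In [1], periodic activation is recommended, a linear rate is asserted, and a square-root dependence on the condition number is reported from tests. An iteration bound and the optimization of the policy are listed as future work.

Convergence of related multiplicative updates is proved in [3], [7]. For the image space reconstruction algorithm, the local rate can be sublinear without strict complementarity [8]. A separate treatment of small variables with negative gradient also appears in [9], and exponential lower bounds for multiplicative weights in potential games are given in [10]. We are not aware of a published iteration bound for PQP with its line search, or of a lower bound covering all activation policies.

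Our study of equality constraints is related to steepest descent, whose zigzag was analyzed by Akaike [11]. Inserting short steps among exact line searches is known to help in practice [12], [13]. The closest method is that of Gonzaga and Schneider [12]. Guarantees of order $\sqrt\kappa$ are classical when the step lengths can be prescribed from Chebyshev roots [14], [15], and related schedules are studied in [16]–[18]. An activation policy cannot prescribe step lengths, since it makes only a binary decision at each iteration.

In this paper we determine what this decision can achieve in the worst case.

- For problems with a nonempty bounded solution set, a fixed period is optimal up to a constant factor (Theorems 1 and 2). In general, neither a linear rate nor a square-root dependence on the condition number is attainable.
- For equality constraints, under the assumptions listed in the abstract, a feedback policy attains the square-root order up to the factors stated there (Theorem 3). Periodic policies do not (Theorem 4).

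Section II treats the general problem. Section III describes PQP on equality constraints, and Section IV constructs and analyzes the threshold policy. Section V gives two worst-case examples for equality constraints, and Section VI concludes.

*Notation:* A prime denotes transposition, and $\mathbf 1$ is the vector of ones. The Euclidean and spectral norms are $\|\cdot\|$, and $\|Q\|_\infty$ is the largest absolute row sum. Entrywise, $X^\pm=\max(0,\pm X)$. Inequalities are componentwise for vectors and in the semidefinite order for symmetric matrices. Logarithms are natural. The letters $C,C_0,C_1,\dots$ and the constants in $O(\cdot)$ are absolute.

## II. Iteration Bounds for PQP with Line Search

Consider the problem

$$\min_{z\ge0}\ J(z)=\tfrac12z'Hz+F'z,\qquad H\ge0,\tag{1}$$

with nonempty solution set $Z^*$ and optimum $J^*$. Let the damping matrix $\phi$ be diagonal, with $\phi_{ii}>0$ and $\phi_{ii}\ge[H^-\mathbf 1]_i$. Define

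$$d(z)=(H^++\phi)z+F^+,\qquad T(z)=\mathrm{diag}(z_i/d_i(z)).$$

Starting from $z_{(0)}>0$, each iteration of [1, Algorithm 2] is either a *PQP step*

$$z_i\leftarrow\frac{[(H^-+\phi)z+F^-]_i}{d_i(z)}\,z_i=[z-T(z)\nabla J(z)]_i,\tag{2}$$

or a *line search*

$$z\leftarrow z+\frac{\|p\|^2}{p'Hp}\,p,\qquad p=(\nabla J(z))^-.\tag{3}$$

If $p=0$, the line search does nothing. Otherwise $p'Hp>0$, because $J$ is bounded below. The *periodic policy* repeats $n_{\rm ls}\ge1$ PQP steps followed by one line search.

We write $E_h=J(z_{(h)})-J^*$ and $\bar L=\|H^++\phi\|$. Since $H^-+\phi$ is diagonally dominant, $\|H\|\le\bar L$.

The only result we use from [1] is the inequality $T(z)^{-1}\ge H$ for $z>0$, established in its Lemma 2. It implies that (2) decreases $J$ by at least $\frac12\nabla J'T\nabla J$. Step (3) decreases $J$ by at least $\|p\|^2/(2\bar L)$.

### A. Upper bounds

In this subsection $Z^*$ is bounded, and hence so is $S=\{z\ge0:J(z)\le J(z_{(0)})\}$. Let $r(z)$ be the distance from $z$ to $Z^*$, and let $d^*=\max_{z\in Z^*}\|d(z)\|$. A *switch* is a PQP step immediately followed by a line search.

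**Lemma 1:** Let a switch start at $z$ and decrease $J$ by $\Delta$. With $g=\nabla J(z)$ and $r=r(z)$,

$$\|g^-\|^2\le4\bar L\Delta,\qquad (z'g)^2\le2\Delta\,z'd(z),\qquad (J(z)-J^*)^2\le\Delta\,(4d^*r+12\bar Lr^2).\tag{4}$$

*Proof:* Let $\Delta_1,\Delta_2$ be the decreases in the two steps, so that $g'Tg\le2\Delta_1$. The PQP step changes the gradient by $-HTg$, and

$$\|HTg\|^2\le\bar L\,g'THTg\le2\bar L\Delta_1.$$

The negative part of the new gradient has squared norm at most $2\bar L\Delta_2$. The map $(\cdot)^-$ is 1-Lipschitz, which gives the first inequality. The second follows from the Cauchy–Schwarz inequality, since $z'T^{-1}z=z'd(z)$.

Let $z^*\in Z^*$ be nearest to $z$. Since $z_i-z_i^*\le\sqrt{z_i|z_i-z_i^*|}$,

$$\sum_{g_i>0}g_i(z_i-z_i^*)\le\sqrt{g'Tg}\,\Big(\sum_id_i(z)|z_i-z_i^*|\Big)^{1/2}\le\sqrt{2\Delta\|d(z)\|r}.$$

By convexity,

$$J(z)-J^*\le g'(z-z^*)\le\sqrt{2\Delta\|d(z)\|r}+2r\sqrt{\bar L\Delta}.$$

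Squaring and using $\|d(z)\|\le d^*+\bar Lr$ gives the third inequality. ∎

**Theorem 1:** Let $Z^*$ be nonempty and bounded. Let $D$ bound both $\|z\|$ and $r(z)$ on $S$, and put $A=4d^*D+12\bar LD^2$. For every activation policy:

1. After $k\ge1$ switches, $J-J^*\le A/k$.
2. One of the first $2k$ switches starts at a point where $|z'\nabla J|\le A/k$ and $\|(\nabla J)^-\|\le2\sqrt{\bar LA}/k$.
3. Suppose that $J-J^*\ge\mu r^2/2$ on $S$ for some $\mu>0$, and let $0<\varepsilon<E_0$. Then $J-J^*\le\varepsilon$ once the number of switches exceeds

$$\frac{12\,d^*}{\sqrt{\mu\varepsilon}}+\frac{24\bar L}{\mu}\log\frac{E_0}{\varepsilon}.\tag{5}$$

*Proof:* No step increases $E=J-J^*$. By (4), a switch has $\Delta\ge E^2/A$, so it increases $1/E$ by at least $1/A$. This proves 1).

Consequently, one of the switches $k+1,\dots,2k$ has $\Delta\le A/k^2$. Since $z'd(z)\le A/4$ on $S$, (4) gives 2).

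Under the assumption of 3), (4) gives $\Delta\,\psi(E)\ge1$, where

$$\psi(E)=4\sqrt2\,d^*\mu^{-1/2}E^{-3/2}+24\bar L/(\mu E).$$

As $\psi$ is decreasing, $\int_{E-\Delta}^E\psi\ge1$. The number of switches ending above $\varepsilon$ is thus at most $\int_\varepsilon^{E_0}\psi$, which is at most (5). ∎

*Remark 1:* A periodic policy makes one switch every $n_{\rm ls}+1$ iterations. For the dual QP of MPC, $(\nabla J)^-$ is the constraint violation of the recovered primal point and $z'\nabla J$ is the duality gap [1, Section IV]. Thus statement 2) bounds the time to pass the termination test with absolute tolerances. The set $Z^*$ is bounded when the primal QP satisfies Slater's condition.

*Remark 2:* Without line searches there is no bound in terms of these parameters. For $H=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ and $F=-3\cdot\mathbf 1$, the map (2) is continuous at the non-optimal fixed point $(0,3/2)'$. Starting points near it remain near it for arbitrarily long.

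### B. A lower bound for every policy

The line search avoids projections by never decreasing a variable. We show that this property alone prevents any improvement of Theorem 1. For $0<\mu\le1/2$ and $b\ge0$, put $c=1-\mu$, $\nu=1-c^2$, and

$$H=\begin{bmatrix}1&-c\\-c&1\end{bmatrix},\qquad F=\begin{bmatrix}cb\\-b\end{bmatrix},\qquad \zeta(u)=\begin{bmatrix}u\\b+cu\end{bmatrix}.\tag{6}$$

The smallest eigenvalue of $H$ is $\mu$, and the solution is $\zeta(0)$. Moreover, $J(z)-J^*\ge\nu z_1^2/2$, with equality on the points $\zeta(u)$. This problem is the dual of the strictly feasible QP $\min\{\frac12U'H^{-1}U:U\le F\}$.

**Theorem 2:** For (6), let $z_{(0)}\ge\zeta(u_0)$ with $u_0>0$, and put $\bar E=\nu u_0^2/2$. Suppose each iteration is either a PQP step or an arbitrary move with $z_{(h+1)}\ge z_{(h)}$. If $E_h\le\varepsilon\le\bar E/4$, then the number of PQP steps among the first $h$ iterations is at least

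$$\frac{b}{14\sqrt{\mu\varepsilon}}+\frac1{4\mu}\log\frac{\bar E}{\varepsilon}.\tag{7}$$

*Proof:* Here (2) reads

$$z_1\leftarrow\frac{z_1}{(1+\phi_{11})z_1+cb}\,(\phi_{11}z_1+cz_2),\qquad z_2\leftarrow\frac{\phi_{22}z_2+cz_1+b}{1+\phi_{22}}.$$

Both expressions are nondecreasing in both variables. At $\zeta(u)$, the second coordinate is unchanged and the first becomes

$$u-\frac{\nu u^2}{(1+\phi_{11})u+cb}\ \ge\ u-\frac{\mu u^2}{u+b/3},$$

because $\phi_{11}\ge c\ge1/2$ and $\nu=\mu(1+c)$.

Define $u_{k+1}=u_k-\mu u_k^2/(u_k+b/3)$, so that $u_{k+1}\ge u_k/2$. By induction, every iterate preceded by exactly $k$ PQP steps satisfies $z\ge\zeta(u_k)$. For $\chi(u)=b/(3u)-\log u$,

$$\chi(u_{k+1})-\chi(u_k)\le(u_k-u_{k+1})\frac{u_k+b/3}{u_ku_{k+1}}=\frac{\mu u_k}{u_{k+1}}\le2\mu.$$

An error of at most $\varepsilon$ forces $u_k\le\sqrt{2\varepsilon/\nu}\le u_0/2$. Therefore

$$2\mu k\ge\frac b6\sqrt{\frac{\nu}{2\varepsilon}}+\frac12\log\frac{\bar E}{\varepsilon},$$

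and $\nu\ge3\mu/2$ gives (7). ∎

**Corollary 1:** The following statements hold for every activation policy.

1. For any values $\bar L\ge4\mu>0$, $d^*\ge0$ and $E_0\ge4\varepsilon>0$, some two-variable instance with these parameters requires an absolute constant times (5) iterations.
2. For $0<\varepsilon\le1/16$, some instance with $\bar L,d^*,D\le3$ requires $1/(24\varepsilon)$ iterations to reach cost error $\varepsilon$. It requires as many to reach $z'\nabla J\le\varepsilon/2$ and $\nabla J\ge-(\varepsilon/2)\mathbf 1$.

*Proof:* Take $\phi=I$ and $z_{(0)}=\zeta(u_0)$. Then $\bar L=2$, $d^*=b\sqrt{4+c^2}$ and $E_0=\bar E$. Multiplying $H,F,\phi$ by a common positive factor leaves the iterates unchanged. This proves 1).

For 2), take $b=u_0=1$ and $\mu=8\varepsilon$. Then $\bar E\ge4\varepsilon$, and $r^2\le2$ on $S$. The second term of (7) is at least $1/(24\varepsilon)$. The termination conditions imply $J-J^*\le\nabla J'(z-\zeta(0))\le\varepsilon$. ∎

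*Remark 3:* Every positive starting point dominates $\zeta(u_0)$ for some $b,u_0>0$, and then convergence is sublinear under every policy. Hence the linear rate stated in [1, Remarks 2 and 3] needs additional assumptions. The theorem does not address starting points computed from $F$.

## III. PQP on Equality Constraints

If an equality is written as two inequalities, increasing one multiplier has the same effect as decreasing the other. The obstruction of Theorem 2 then disappears.

Consider the minimization of $\frac12U'Q_pU+F_p'U$, with $Q_p>0$, subject to $GU\le K$ and $-GU\le-K$. Let $G$ have full row rank $n$. The dual is (1) with

$$H=\begin{bmatrix}Q&-Q\\-Q&Q\end{bmatrix},\quad F=\begin{bmatrix}f\\-f\end{bmatrix},\quad Q=GQ_p^{-1}G',\quad f=K+GQ_p^{-1}F_p.\tag{8}$$

From now on, $\mu=\lambda_1\le\dots\le\lambda_n=L$ are the eigenvalues of $Q$, and $\kappa=L/\mu\ge4$. Put $w=[I\ \ {-I}]z$ and $g=Qw+f$. Then

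$$J=\tfrac12w'Qw+f'w,\qquad \nabla J=(g',-g')',\qquad J-J^*=\tfrac12g'Q^{-1}g.$$

For $0<\delta\le\min\{1/2,L/\|Q\|_\infty\}$ and $R>0$, we set the free parameters of the algorithm to

$$\phi_{ii}=\frac{2L}{\delta}-[H^+\mathbf 1]_i,\qquad z_{(0)}=R\mathbf 1+\begin{bmatrix}w_{(0)}^+\\w_{(0)}^-\end{bmatrix}.\tag{9}$$

This choice is admissible, since $\phi_{ii}\ge L/\delta\ge\|Q\|_\infty\ge[H^-\mathbf 1]_i$.

**Lemma 2:** For (8) and (9), a line search is the step $w\leftarrow w-g/\rho$, where $\rho=g'Qg/\|g\|^2$. Let $0<\xi<1$ and $N\ge1$, and suppose that, for a sufficiently large $C$,

$$R\ge CN\sqrt\kappa\,\xi^{-1}\big(\|w_{(0)}\|+\|g_{(0)}\|/\mu\big).$$

Then, under any policy, each PQP step among the first $N$ iterations consists of the *short step* $g\leftarrow(I-\delta Q/L)g$, followed by a perturbation of $g$ of relative norm at most $\xi$.

*Proof:* In (3), $p$ has blocks $g^-$ and $g^+$. Hence $[I\ \ {-I}]p=-g$, $\|p\|=\|g\|$ and $p'Hp=g'Qg$.

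Since $J$ does not increase, $\|g\|\le\sqrt\kappa\|g_{(0)}\|$. Both $T_{ii}$ and $1/\rho$ are at most $1/\mu$. Thus every component of $z$ stays within $\xi R/C$ of $R$ for $N$ iterations. Also, $\|f\|\le L\xi R/C$ and $(H^++\phi)\mathbf 1=(2L/\delta)\mathbf 1$. It follows that

$$T_{ii}=\frac{\delta}{2L}\big(1+O(\xi/C)\big).$$

A PQP step is $w\leftarrow w-\mathrm{diag}(T_{ii}+T_{n+i,n+i})\,g$, which proves the claim. ∎

In what follows, $g_i$ are the coordinates of $g$ in an orthonormal eigenbasis of $Q$. Define

$$x_i=\frac{\lambda_i-\mu}{L-\mu},\qquad \langle\psi\rangle=\frac{\sum_i\psi(x_i)g_i^2}{\|g\|^2},\qquad m=\langle x\rangle=\frac{\rho-\mu}{L-\mu}.$$

Up to a factor common to all coordinates, a line search multiplies $g_i$ by $m-x_i$. In the same sense, a short step multiplies it by $1-\eta x_i$, where $\eta=\delta(\kappa-1)/(\kappa-\delta)\in[\delta/2,\delta]$.

Let $\ell(x)=\log(1-\eta x)/\log(1-\eta)$. When $g_1g_n\ne0$, we use the scale-invariant quantities

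$$\Psi=\frac{\|g\|^2}{|g_1g_n|},\qquad a=\Big|\frac{g_n}{g_1}\Big|,\qquad y_i=\frac{|g_i|}{|g_1|\,a^{\ell(x_i)}},\qquad \omega=\frac{\langle x(1-x)\rangle}{m(1-m)}.$$

A small $\omega$ means that the gradient is concentrated near the two ends of the spectrum. Since $|g_1|,|g_n|\ge\|g\|/\Psi$,

$$\Psi\ge2,\quad m\ge\Psi^{-2},\quad \Psi^{-1}\le a\le\Psi,\quad \|y\|\le\Psi\le\|y\|^2\max\{a,1/a\}.\tag{10}$$

**Lemma 3:** The steps act on these quantities as follows.

1. A short step leaves $y$ unchanged and multiplies $a$ by $1-\eta$. It multiplies $m$ by at least $(1-\eta)^2$ and $\Psi$ by at most 2.
2. A line search multiplies $\Psi$ by $1-\omega$, $a$ by $(1-m)/m$, and $y_i$ by $e^{v(x_i,m)}$, where
$$v(x,m)=\log|1-x/m|-\ell(x)\log\frac{1-m}{m}.$$
The new value of $m$ is at least $1-m-\omega/(1-\omega)$.
3. If $\xi\Psi\le1/2$, a perturbation of relative norm at most $\xi$ changes $m$ by $O(\xi)$ and $y$ by $O(\xi\Psi^2)$ in norm. It changes $a$ and $\Psi$ by factors $1+O(\xi\Psi)$.

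*Proof:* Statement 1) and the multipliers in 2) follow from the definitions and from $\langle(x-m)^2\rangle=m(1-m)(1-\omega)$.

Let $\tilde m$ be the new mean after a line search. The identity $(x-m)(x-1+m)=m(1-m)-x(1-x)$ gives

$$(\tilde m-1+m)\langle(x-m)^2\rangle=-\langle(x-m)x(1-x)\rangle\ge-\omega\,m(1-m).$$

For 3), note that $g_1$ and $g_n$ change by relative amounts at most $\xi\Psi$, and that the denominator of each $y_i$ is at least $\|g\|/\Psi$. ∎

## IV. Activation Policy Design

A line search at a small value of $m$ takes a long step and amplifies the top of the spectrum. Short steps then lower $m$ gradually. By choosing how long to wait, the policy can approximately select the next step length.

Fix $0<\sigma\le\sigma_0$ and $\delta\le\min\{\sigma/3,L/\|Q\|_\infty\}$, and let $\Omega$ be an upper bound on the initial value of $\Psi$. Set

$$\gamma=\tfrac12+C_0\sigma\log\tfrac1\sigma,\qquad \Lambda=\frac1\sigma\log^2\frac{\kappa\Omega}{\sigma},\qquad W=\frac{C_0}{\sigma},\qquad B=\frac{C_0\Lambda}{\sigma}.\tag{11}$$

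Here $C_0$ is a large constant, and $\sigma_0\le1/100$ is then chosen so that $\gamma\le3/4$. Until the last step of the proof of Theorem 3, constants in $O(\cdot)$ do not depend on $C_0$.

The thresholds are $\theta_*=3/5$ and $\theta_j=e^{-j\sigma}/4$, $j\in\mathbb Z$. Let $\bar j\ge0$ be the first index with $\theta_{\bar j}\le1/\kappa$. Then $\theta_{\bar j}\ge1/(2\kappa)$.

> **Algorithm 1: Threshold activation policy**
>
> OFFLINE: For every integer $k\ge1$, create an entry of level $*$ with stamp $k/W$. For each $j=0,\dots,\bar j$, also create an entry of level $j$ with stamp $(B+k)\theta_j^{-\gamma}$. Order the entries by stamp, breaking ties arbitrarily.
>
> ONLINE: At each iteration:
> 1. Let $\theta$ be the threshold of the level of the first unused entry.
> 2. **If** $m\le\theta$ and the preceding iteration was not a line search, perform (3) and mark the entry as used.
> 3. **Otherwise**, perform (2).

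The list can be generated from $\bar j+2$ counters. Evaluating $m$ costs one additional matrix-vector product. Two line searches are never consecutive, as required in [1, Theorem 2].

A line search is *on target* if $m\in[1/4,3/5]$ at level $*$, or if $m\in[\theta_{j+1},\theta_j]$ at level $j$. We show that:

1. the initial entries of level $*$ concentrate the gradient at the ends of the spectrum;
2. line searches that are on target preserve this concentration;
3. concentration puts the next line search on target.

### A. Technical lemmas

The first lemma gives a quantitative form of Akaike's concentration phenomenon [11] that allows short steps.

**Lemma 4:** Let $V=\Psi\,\langle(1-\eta x)^{-1}\rangle$. A short step taken at $m\ge3/5$ does not increase $V$. A line search followed by a short step multiplies $V$ by at most $1-\omega/4$.

*Proof:* Jensen's inequality gives $V\ge\Psi/(1-\eta m)$. After a short step the value is $\Psi(1-\eta m)/(1-\eta)$. The first claim follows from $(1-3\eta/5)^2\le1-\eta$.

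After a line search and a short step, the value is

$$\tilde V=\frac{\Psi\,\langle q\rangle}{m(1-m)(1-\eta)},\qquad q(x)=(x-m)^2(1-\eta x).$$

On $[0,1]$, the second derivative of $q$ is at least 1, and that of $(1-\eta x)^{-1}$ is at most 1. Comparing each function with its chord gives

$$\frac{\tilde V}{\Psi}\le1-m+\frac{m}{1-\eta}-\frac\omega2,\qquad \frac V\Psi\ge1-m+\frac m{1-\eta}-\frac\omega8.$$

Hence $\tilde V\le V-3\omega\Psi/8\le(1-\omega/4)V$. ∎

The next two lemmas estimate the logarithmic potential of the thresholds. This approach to step lengths is classical [14], [16], and the importance of bounding partial products is discussed in [17]. Here the step lengths are known only approximately, so for $x>0$ we define

$$u_j(x)=\max_{\theta_{j+1}\le m\le\theta_j}\log|1-x/m|.$$

**Lemma 5:** If $C_0$ is large enough, then for every $x>0$,

$$\sum_{j\in\mathbb Z}\theta_j^\gamma u_j^+(x)\le(1-\sigma)\sum_{j\in\mathbb Z}\theta_j^\gamma u_j^-(x).$$

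*Proof:* Put $s_j=\log(x/\theta_j)$ and $\psi(s)=\log|1-e^s|$. Then $\theta_j^\gamma=x^\gamma e^{-\gamma s_j}$, and $u_j$ is the maximum of $\psi$ on the cell $[s_j,s_j+\sigma]$.

The integrals $I_\pm=\int_{\mathbb R}e^{-\gamma s}\psi^\pm(s)\,ds$ are uniformly bounded for $\gamma\in[1/2,3/4]$. Integration by parts and Euler's formula $\mathrm{PV}\int_0^\infty t^{-\gamma}(t-1)^{-1}dt=\pi\cot\pi\gamma$ give

$$I_+-I_-=\int_0^\infty t^{-\gamma-1}\log|1-t|\,dt=\frac\pi\gamma\cot\pi\gamma\le-C_0\sigma\log\frac1\sigma.\tag{12}$$

The function $\psi^+$ is nondecreasing. Comparing each cell with the next one gives

$$\sigma\sum_je^{-\gamma s_j}u_j^+\le e^{2\sigma}I_+.$$

The function $\psi^-$ is nondecreasing for $s<0$ and nonincreasing for $s>0$. We compare each cell lying on one side of zero with its neighbor farther from zero. These neighbors cover $\{|s|\ge2\sigma\}$, so

$$\sigma\sum_je^{-\gamma s_j}u_j^-\ge e^{-\sigma}\Big(I_--O\big(\sigma\log\tfrac1\sigma\big)\Big).$$

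For large $C_0$, the claim follows from (12). ∎

For $0<x\le1$, define

$$\bar v_*(x)=-\frac{x(1-x)}5,\qquad \bar v_j(x)=\begin{cases}u_j(x),&x\le1/8,\\2(1-x)\log(1/\theta_{j+1}),&x>1/8.\end{cases}$$

At $x=0$, where $v$ vanishes, set these functions to zero.

**Lemma 6:** If $C_0$ is large enough, the following statements hold.

1. For a line search that is on target, $v(x,m)$ is at most the function $\bar v$ of its level.
2. The sum of $\bar v(x)$ over any block of consecutive entries is at most $O(\Lambda)$, for all $x\in[0,1]$.
3. Suppose the block consists of all entries before an entry with stamp $\tau\ge B$ and threshold $\theta$. Then the sum is at most $O(\Lambda)-C_0\Lambda/1600$ for $x\in[\theta/200,199/200]$.

*Proof:* The second derivative of $\ell$ lies in $[0,2\eta]$, so $0\le x-\ell(x)\le\eta x(1-x)$. Put $\beta=\log((1-m)/m)$. For $x\ge m$,

$$v(x,m)=\log\Big(1-\frac{1-x}{1-m}\Big)+(1-\ell(x))\beta.\tag{13}$$

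At level $*$ we have $|\beta|\le\log3$. With $\ell(x)$ replaced by $x$, the value of $v$ is at most $-(4/3-\log3)x$ for $x\le m$. By (13), it is at most $-(4/3-\log3)(1-x)$ for $x\ge m$. The replacement costs at most $\eta x(1-x)\log3$, and $4/3-\log3>0.23$. Thus $v\le\bar v_*$.

At level $j$ we have $\beta>0$, so $v\le\log|1-x/m|\le\log(1/m)$. This proves 1) for $x\le1/2$. For $x>1/2$, use (13) and $1-\ell(x)\le2(1-x)$.

For 2), let $\tau_1,\tau_2$ be the first and last stamps of the block. For 3), take $\tau_1=0$ and $\tau_2=\tau$. Put $t=\tau_2-\tau_1$, and let $t_j$ be the length of $[\tau_1,\tau_2]\cap[B\theta_j^{-\gamma},\infty)$. The numbers of entries of levels $*$ and $j$ differ from $Wt$ and $t_j\theta_j^\gamma$ by at most one.

The two extreme values of $x/m$ in the definition of $u_j$ have ratio $e^\sigma$, so $u_j\ge\log(\sigma/3)$. Hence $|\bar v_j|=O(\log(\kappa/\sigma))$ for each of the $O(\sigma^{-1}\log\kappa)$ levels. The sum is therefore at most $O(\Lambda)+\Sigma$, where

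$$\Sigma=Wt\,\bar v_*(x)+\sum_{j=0}^{\bar j}t_j\theta_j^\gamma\,\bar v_j(x).$$

*Case $x>1/8$.* We have

$$\sum_{j\ge0}\theta_j^\gamma\log(1/\theta_{j+1})=O(1/\sigma).\tag{14}$$

For large $C_0$, it follows that $\Sigma\le-t(1-x)\le0$. In the setting of 3), $\Sigma\le-B/200$, which suffices.

*Case $0<x\le1/8$.* Extend the definition by $t_j=t$ for $j<0$ and $t_j=0$ for $j>\bar j$. For $j<0$ we have $u_j\ge-2x/\theta_j$, so

$$\sum_{j<0}\theta_j^\gamma u_j\ge-O(x/\sigma)\ge W\bar v_*(x).$$

Consequently, $\Sigma\le\sum_{j\in\mathbb Z}t_j\theta_j^\gamma u_j$.

The sequence $t_j$ is nonincreasing, and $u_j>0$ exactly when $\theta_{j+1}<x/2$. Every positive term thus has a weight $t_j$ no larger than that of any negative term. Lemma 5 gives

$$\Sigma\le-\sigma\sum_jt_j\theta_j^\gamma u_j^-\le0.$$

In the setting of 3), choose $k\in\mathbb Z$ with $4\le\theta_k/\max\{x,\theta\}\le8$. Then $u_k^-\ge x/\theta_k\ge1/1600$.

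If the entry has level $*$, then $\theta_k>1$ and $t_k=\tau\ge B$. Otherwise $\tau\theta^\gamma\ge B$, so $t_k\theta_k^\gamma\ge\tau\theta_k^\gamma-B\ge B$. In both cases, $\Sigma\le-\sigma B/1600=-C_0\Lambda/1600$. ∎

### B. Convergence of the threshold policy

**Theorem 3:** There are absolute constants $C_0,\sigma_0,C$ with the following property. Consider (8) with $\kappa\ge4$ and $\Psi(g_{(0)})\le\Omega$. Let $0<\sigma\le\sigma_0$, $0<\delta\le\min\{\sigma/3,L/\|Q\|_\infty\}$ and $0<\varepsilon\le1/2$. With the parameters (11), let

$$N=\Big\lceil\frac{C\kappa^\gamma}{\sigma\delta}\Big(\frac\Lambda\sigma+\log\frac1\varepsilon\Big)\Big\rceil,\qquad R\ge e^{C\Lambda}N^2\Big(\|w_{(0)}\|+\frac{\|g_{(0)}\|}{\mu}\Big).$$

Then the iteration (2), (3), initialized by (9) and activated by Algorithm 1, satisfies $E_N\le\varepsilon E_0$.

*Proof:* We consider only the first $N$ iterations. By Lemma 2, the perturbations have relative norm at most $\xi=e^{-C_2\Lambda}/N$, where $C_2$ can be made as large as needed by increasing $C$. With $C_1$ specified in Step 3, put

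$$Y=2\Omega e^{C_1\Lambda},\qquad \bar a=(10Y)^{10},\qquad \bar\Psi=8\kappa\bar aY^2,\qquad \epsilon_0=\frac1{100\kappa\bar a}.$$

The logarithms of these numbers are $O(\Lambda)$ in absolute value. Steps 1–4 show, by induction on the iteration count, that $\Psi\le\bar\Psi$. Each perturbation is estimated through Lemma 3, using this bound at the preceding iterate.

*Step 1: Concentration puts the next line search on target.* Suppose a line search has $\omega\le1/10$, and let $\theta$ be the next threshold. By Lemma 3, the new $m$ is at least $2/5-1/9>0.28$. After the compulsory PQP step, $m>1/4$. If a line search occurs at this point, it has level $*$ and is on target.

Any further PQP step begins with $m>\theta$ and ends with $m\ge(1-\eta)^2\theta-O(\xi)\ge e^{-\sigma}\theta$. The next line search is thus on target in every case. At all iterates up to the one where it starts,

$$m\ge\theta/4\ge1/(8\kappa).\tag{15}$$

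*Step 2: The opening phase.* All entries with stamps below $2B$ have level $*$. While these are in use, every PQP step either follows a line search or starts at $m>3/5$. A perturbation changes $V$ by a factor $1+O(\xi\bar\Psi)$, and these factors have product at most $3/2$. Lemmas 3 and 4 therefore give $\Psi\le2\Omega$ throughout this phase.

Since $V\ge2$, only $O(\log\Omega)$ line searches of the phase have $\omega>1/10$. By Step 1, only $O(\log\Omega)$ are off target. Each of the latter has $(2\Omega)^{-2}\le m<1/4$, so $v\le\log(1/m)\le\bar v_*+O(\log\Omega)$. Together they add only $O(\Lambda)$ to the bounds of Lemma 6.

At least $WB-1$ entries have stamps in $[B,2B)$. For large $C_0$, one of the corresponding line searches has $\omega\le1/10$, unless the $N$ iterations end first. Call the first such line search the *pivot*. If the iterations end before it, go to Step 5.

*Step 3: Bounds on $y$.* Assume inductively that all line searches since the pivot were on target and had $\omega\le1/10$. By Lemma 6 and Step 2, any block of past line searches multiplies each $y_i$ by at most $e^{C_1\Lambda}$. Here $C_1$ does not depend on $C_0$.

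Short steps do not change $y$. The perturbations, propagated through the later line searches, contribute at most $O(N\xi\bar\Psi^2e^{C_1\Lambda})$ in norm. This is at most $\epsilon_0/2$ for large $C_2$.

Initially, $\|y\|\le\Omega$. Let $\theta$ be the current threshold. For large $C_0$, statement 3) of Lemma 6 yields

$$\|y\|\le Y,\qquad \sum_{\theta/200\le x_i\le199/200}y_i^2\le\epsilon_0^2.\tag{16}$$

*Step 4: Closing the induction.* If $a>\bar a$, then

$$\sum_{x_i\le0.9}g_i^2\le Y^2a^{-0.2}g_n^2\le g_n^2/100,$$

so $m>3/5$. Thus $a\le\bar a$ whenever a line search starts. By (15), $a\le8\kappa\bar a$ just after it. For the pivot, the same bound follows from $a\le\Psi\le2\Omega$. Each PQP step multiplies $a$ by

$$(1-\eta)(1+O(\xi\bar\Psi))\le e^{-\eta/2},\tag{17}$$

where we used $N\ge1/\delta$. Hence $a\le8\kappa\bar a$ at the current iterate.

If $a\le1$, then (16) gives $m\le\theta/200+\epsilon_0^2+Y^2a$, since $\ell(x)\ge1/2$ for $x>199/200$. Together with (15), this gives $a\ge1/(16\kappa Y^2)$. The two bounds on $a$ and (10) imply $\Psi\le\bar\Psi$.

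The next line search is on target by Step 1. When it starts, splitting the spectrum as in (16) gives

$$\langle x(1-x)\rangle\le\frac\theta{200}+\epsilon_0^2\bar a^2+\frac m{200}.$$

Using (15) and $1-m\ge2/5$, we obtain

$$\omega\le\frac52\Big(\frac1{50}+8\kappa\epsilon_0^2\bar a^2+\frac1{200}\Big)<\frac1{10}.$$

This closes the induction.

*Step 5: Counting iterations.* Let $k=\lceil\log_2(1/\varepsilon)\rceil$. The $k$th entry of level $\bar j$ has stamp $\tau$ with $B\le\tau\le2\kappa^\gamma(B+k)$.

Suppose that this entry is not used within $N$ iterations. Then all entries used have stamps at most $\tau$. By (14) and Step 2, the number of line searches and the sum of their values $\log(1/m)$ are both $O(\tau/\sigma)$.

A line search multiplies $a$ by at most $1/m$, and $a$ stays in $[\bar\Psi^{-1},\bar\Psi]$. By (17), there are $O(\tau/(\sigma\delta))$ PQP steps. For large $C$, the total is less than $N$, a contradiction.

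Hence at least $k$ line searches have $m\le1/\kappa$, and thus $\rho\le2\mu$. Each decreases $J$ by

$$\frac{\|g\|^2}{2\rho}\ge\frac{\|g\|^2}{4\mu}\ge\frac{J-J^*}{2}.$$

No step increases $J$, so $E_N\le2^{-k}E_0$. ∎

**Corollary 2:** In Theorem 3, take $\sigma=\min\{\sigma_0,1/\log\kappa\}$ and the largest permitted $\delta$. Then, for an absolute constant $C_3$,

$$N\le C_3\,\frac{\|Q\|_\infty}{L}\,\sqrt\kappa\,\log^{C_3}(\kappa\Omega)\,\log\frac1\varepsilon.$$

*Proof:* This choice gives $\kappa^{\gamma-1/2}=O(\log^{C_0}\kappa)$ and $1/\delta\le3\|Q\|_\infty/(\sigma L)$. ∎

*Remark 4:* In linear MPC, $Q$ does not depend on the measured state, so $\mu$ and $L$ can be computed offline. A value of $\Omega$ can be obtained by randomization. For $f\neq0$, let $w_{(0)}$ be $\|f\|/L$ times a standard Gaussian vector. The Gaussian density bound for $g_1$ and $g_n$, together with Markov's inequality for $\|g\|^2$, gives $\Psi(g_{(0)})\le(n+1)\kappa/t^3$ with probability at least $1-3t$.

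## V. Worst-case Studies

Two examples show that periodic policies cannot match Corollary 2 and that its exponent is optimal. In both, $\|Q\|_\infty/L\le2$ and the initial $\Psi$ is at most polynomial in $\kappa$.

### A. Periodic activation

**Theorem 4:** There is an absolute $c_0>0$ with the following property. For every $\kappa\ge4$, $0<\delta\le1/2$ and $n_{\rm ls}\ge1$, there is an instance of (8), (9) with diagonal $Q$, $n\le3$ and $\Psi(g_{(0)})\le3$ such that, for all sufficiently large $R$, the periodic policy has $E_h>E_0/4$ for every $h\le c_0\kappa$.

*Proof:* By Lemma 2 and continuity as $R\to\infty$, it suffices to treat unperturbed short steps. Take $g_{(0)}=\mathbf 1$. Put $t=n_{\rm ls}$ and $M=\eta t$, and let $M_0$ be a large constant.

If $M\le M_0$, take $n=2$. A line search replaces $a$ by $1/a$. At successive line searches, $a$ therefore alternates between $(1-\eta)^t\ge e^{-2M_0}$ and 1. Thus $m=a^2/(1+a^2)$ is bounded below by a constant.

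If $M>M_0$, take $(x_1,x_2,x_3)=(0,1/M,1)$ and put $u=|g_2/g_1|$. The $t$ short steps multiply $u$ by $q=(1-1/t)^t\in[1/4,1]$, and $a$ by at most $e^{-M}$. At a line search,

$$m=\frac{u^2/M+a^2}{1+u^2+a^2},\qquad u\leftarrow u\,\frac{|1-(M-1)a^2|}{u^2+Ma^2}.$$

Suppose that $u\in[1/8,2]$ and $a\le e^{-M}$, as is true at the first line search. Then $m\ge1/(400M)$, and $\log u$ becomes $-\log u+O(Ma^2)$. By the next line search, $a$ has been multiplied by at most $400Me^{-M}\le1/2$.

The errors in $\log u$ thus sum to $O(Me^{-2M})\le\log2$. So $u$ stays within a factor 2 of the sequence $q,1,q,1,\dots$, and the supposition holds at every line search.

In both cases, each line search has length $1/\rho=O(t/L)$ and is preceded by $t$ short steps. The first $h$ step lengths therefore sum to $O(h/L)$, which gives $g_1\ge1-O(h/\kappa)$. For $h\le c_0\kappa$, we obtain $g_1\ge0.9$ and $E_h\ge0.81/(2\mu)$, while $E_0\le3/(2\mu)$. ∎

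### B. Arbitrary activation

The standard chain argument [19, Section 2.1] applies to both kinds of step. Let $Q=\mathrm{tridiag}(-1,2,-1)$ have order $n\ge3$, and take $f=(-1,0,\dots,0)'$ and $w_{(0)}=0$. Then

$$\kappa=\cot^2\frac{\pi}{2n+2}\le n^2,\qquad \Psi(g_{(0)})=\frac{n+1}{2\sin^2(\pi/(n+1))}\le(n+1)^3.$$

Each iteration changes $w$ by a diagonal matrix times $g$. Hence $w_{(h)}$ is supported on the first $h$ coordinates, where the minimum of $J$ is $-h/(2h+2)$. It follows that $E_h\ge E_0/n^2$ for $h<n$.

For $\varepsilon=1/(2n^2)$, every policy thus needs at least $\sqrt\kappa$ iterations, for every $\phi$ and $R$. This matches Corollary 2 up to polylogarithmic factors.

## VI. Conclusions

For problems with a nonempty bounded solution set, the projection-free line search gives PQP an explicit iteration bound. A fixed activation period attains the best worst-case order, which can be improved only by changing how variables are decreased or by using a data-dependent start.

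For equality constraints, the timing of the line search reduces the exponent of $\kappa$ from 1 to $1/2$, under the spectral and initialization assumptions of Theorem 3. That construction has large constants and has not been tested numerically. It establishes what activation can achieve and is not proposed as a replacement for conjugate gradients. We do not know whether the exponent $1/2$ can be attained without an assumption on the initial gradient.
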